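# ON THE LIMITS OF MINIMUM QUADRATIC DISTANCE ESTIMATORS FOR FINITE MIXTURES OF DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixing probabilities of $k$ known, linearly independent densities are estimated under squared Euclidean loss. The best estimator in a class, tuned without use of the sample, is compared with the minimax risk for the same components and sample size. For the weighted kernel estimators of Huang and Pao, the worst ratio has exact order $k$; the lower bound uses step densities. When every Hilbert distance is allowed, the ratio is $O(k^{1/2})$. It is $O(k^{1/3}\log^{2/3}k)$ if the components are bounded by a constant multiple of one of their mixtures. The exponent $1/3$ is best possible: for all large sample sizes, components of this kind on a finite sample space are constructed whose ratio is at least of order $k^{1/3}/\log k$.

*Key words:* mixing probabilities, kernel density estimate, minimum distance, maximum mean discrepancy, minimax risk, lower bound.

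## 0. Introduction.

A common way to estimate the probabilities in a mixture of known densities is to minimize a quadratic distance between the sample and the model. Choi and Bulgren [3] used distribution functions. Huang and Pao [8] used a weighted $L^2$ distance from a kernel density estimate. They gave a rate of almost $n^{-1/3}$ and reported good results in small samples, but did not study the choice of weight. Later methods replace the weight by a map into a Hilbert space. Iyer, Nath and Sarawagi [9] and Dussap, Blanchard and Chérief-Abdellatif [5] bound the error through an eigenvalue of a Gram matrix and propose to select the map by this bound. Bounds for maximum likelihood under restricted eigenvalue conditions are in [4]. These results do not say how close the best distance comes to the best estimator for given components.

More is known for Gaussian regression. Constrained least squares can be far from minimax ([1], [19]). For estimating the *mean* over a polytope with $k$ vertices, Zhang [19], [20] showed that a modification loses only a power of $\log k$, and found the exact power. For estimating the *coefficients*, Pathak and Ma [13] showed that the Lasso loses a polynomial factor; in their example, thresholding the unconstrained estimate removes the loss. Kelner et al. [11] give a lower bound against all changes of basis in an $\ell_1$ penalty, for noiseless sparse recovery. Freyberger and Kappenberg [7] study the choice of inner product for projections under linear inequalities. We know of no earlier polynomial lower bound that holds for all inner products at once.

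In this paper we find the worst ratio to the minimax risk for two classes. It is of order $k$ for the class of [8], whatever weight, kernel and bandwidth are fixed. For general Hilbert distances and dominated components it is $k^{1/3}$, up to logarithms. The second lower bound is proved on a finite sample space. There all mixing distributions can be estimated with risk $O(k^{-1/3}\log k)$. Yet for every Hilbert distance there is a component which, with probability at least $1/200$, receives weight zero when the whole sample comes from it.

## 1. Two classes of mixing estimators.

Let $f_1,\dots,f_k$, $k\ge2$, be linearly independent densities with respect to a $\sigma$-finite measure. Write $f_v=\sum v_if_i$. Let $\Delta$ be the simplex of mixing distributions $G=(g_1,\dots,g_k)$, with vertices $e_i$ and center $u$, and let $V=\{v:\sum v_i=0\}$. The Euclidean and $\ell_p$ norms are $|\cdot|$ and $|\cdot|_p$. For a sample $X_1,\dots,X_n$ from $f_G$, put

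$$R_n(\hat G)=\sup_{G\in\Delta}E_G|\hat G-G|^2,\qquad R_n^*=\inf_{\hat G}R_n(\hat G),\tag{1.1}$$

where the infimum is over all estimators.

On the real line, let $K$ be a bounded probability density, $h>0$, and $w$ a positive integrable function. The estimator $\hat G_n$ of [8] minimizes over $\Delta$

$$S_n(G)=\int(f_G-\hat f_n)^2w\,dx,\qquad \hat f_n(x)=\frac1{nh}\sum_{t=1}^nK\Big(\frac{x-X_t}h\Big).\tag{1.2}$$

On any sample space, let $\Phi$ be a map into a Hilbert space, integrable under each $f_i$, with $\int\Phi f_v\ne0$ for $0\ne v\in V$. The *Hilbert distance estimator* $\hat G_\Phi$ is the unique minimizer over $\Delta$ of

$$\Big\|\frac1n\sum_{t=1}^n\Phi(X_t)-\int\Phi f_G\Big\|^2.\tag{1.3}$$

This is the class of [5]. It includes the maximum mean discrepancies and, for discrete data, least squares with any fixed positive definite weight matrix. The choices $w,K,h,\Phi$ may depend on the components and on $n$, but not on the sample.

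Call the components *$\beta$-dominated* if there is $\pi\in\Delta$ with $f_i\le\beta f_\pi$ for all $i$.

We shall use the following unbiased statistic. Let $\pi\in\Delta$ have positive entries. Let $s(x)$ be the orthogonal projection on $V$ of the vector $(f_i(x)/f_\pi(x))_i$, with $0/0=0$. Define an operator $\Sigma$ on $V$ and a statistic $Y$ by

$$\|v\|_\pi^2=n\int\frac{f_v^2}{f_\pi}=v^T\Sigma^{-1}v,\qquad Y=\pi+\Sigma\sum_{t=1}^ns(X_t).\tag{1.4}$$

Since $\int sf_\pi=0$ and $n\int sf_v=\Sigma^{-1}v$, we have $E_GY=G$.

Following an argument of Kiefer and Wolfowitz [12], let $\pi^*$ minimize $\log\det\Sigma^{-1}$ over $(u+\Delta)/2$. Differentiating at $\pi^*$ toward $(u+G)/2$ gives $n\int s^T\Sigma s\,f_{(u+G)/2}\le k-1$. Hence, for $\pi=\pi^*$,

$$E_G\|Y-G\|_\pi^2\le n\int s^T\Sigma s\,f_G\le2k\qquad(G\in\Delta).\tag{1.5}$$

## 2. Some minimax properties of $\hat G_n$ and $\hat G_\Phi$.

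The letters $c,C,k_0$ denote positive absolute constants, which may change from line to line.

**MAIN THEOREM:** (i) (*Best weight*) *For all components on the line, every $n$ and every $K$, there are $w$ and $h$ with $R_n(\hat G_n)\le CkR_n^*$.*

(ii) (*Limit of the kernel class*) *For $k\ge k_0$ there are $3/2$-dominated step densities on $[0,1]$ and a sample size $n$ of order $k^3$ such that*

$$R_n^*\le C/k,\qquad\text{while}\qquad R_n(\hat G_n)\ge c\quad\text{for all }w,K,h.$$

(iii) (*Best Hilbert distance*) *For all components and every $n$, there is $\Phi$ with $R_n(\hat G_\Phi)\le C\sqrt k\,R_n^*$. If the components are $\beta$-dominated, there is $\Phi$ with*

$$R_n(\hat G_\Phi)\le C(\beta k\log^2k)^{1/3}R_n^*.$$

(iv) (*Limit of all Hilbert distances*) *For $k\ge k_0$ and each $n\ge n_0(k)$ there are $3/2$-dominated components on a set of $k$ points such that*

$$R_n^*\le Ck^{-1/3}\log k,\qquad\text{while}\qquad \max_jP_{e_j}\{(\hat G_\Phi)_j=0\}\ge\tfrac1{200}\quad\text{for all }\Phi.$$

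*In particular, $R_n(\hat G_\Phi)\ge c\,(k^{1/3}/\log k)\,R_n^*$ for all $\Phi$.*

**Proof of the Main Theorem.** Write $R=R_n^*$. The upper bounds rest on two lemmas, in which $\pi$ is any point of $\Delta$ with positive entries.

**LEMMA 1.** *For $1\le l\le m$, let $a_l=v_l-z_l$ with $v_l,z_l\in V$, and let the $q_l$ be orthonormal. Suppose that*

$$\max_l\|a_l\|_\pi\le1,\qquad\sum_l|v_l|_1\le1,\qquad k\log k\sum_l|z_l|^2\le1.$$

*Then $\sum_l\langle a_l,q_l\rangle^2\le CR$.*

*Proof.* We use Assouad's method. Put $b_i=\sum_l|v_{li}|+3(\log k\sum_lz_{li}^2)^{1/2}$, so that $|b|_1\le4$. Call a sign vector $\varepsilon$ good if $|\sum_l\varepsilon_la_{li}|\le b_i$ for all $i$. By Hoeffding's inequality, at least three quarters of the sign vectors are good. For these,

$$G_\varepsilon=\tfrac18\Big(b+\sum_l\varepsilon_la_l\Big)+\big(1-\tfrac18|b|_1\big)\pi$$

lies in $\Delta$, and $G_\varepsilon\ge\pi/2$ coordinatewise.

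If two good vectors differ only in place $l$, the Kullback divergence between their sample laws is at most $2\|a_l/4\|_\pi^2\le1/8$. For any estimator, the two values of $E\langle\hat G-G_\varepsilon,q_l\rangle^2$ therefore sum to at least $c\langle a_l,q_l\rangle^2$. For each $l$, at least half of the pairs differing in place $l$ have both members good. Sum over $l$ and average over good $\varepsilon$. ∎

Part (a) of the next lemma is related to the width bounds of [19]. Part (c) is a form of the known near-optimality of linear statistics for a single functional ([10], [15]).

**LEMMA 2.** (a) *Let $m\ge1$ be an integer and $\tau=m/(k\log k)$. There is a subspace $F\subset V$ with $\dim F<m$ such that, for all $v,z\in V$,*

$$\operatorname{dist}(v-z,F)^2\le CmR\Big(|v|_1^2+\frac{|z|^2}\tau+\frac{\|v-z\|_\pi^2}{m^2}\Big).\tag{2.1}$$

*In particular, with $m=1$ and $z=0$,*

$$|v|^2\le CR\,(|v|_1^2+\|v\|_\pi^2).\tag{2.2}$$

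(b) $\min\{\operatorname{tr}\Sigma,\ 1/(k\log k)\}\le CR$.

(c) *For every unit $q\in V$ there is a bounded function $\psi$ with*

$$\Big|\langle q,v\rangle-\int\psi f_v\Big|\le C\sqrt R\,|v|_1\quad(v\in V),\qquad\max_i\int\psi^2f_i\le CnR.$$

*Proof.* (a) Consider the compact set of differences $v-z$ for which the bracket in (2.1) is at most one. Choose $a_1,\dots,a_m$ in it successively, each as far as possible from the span of its predecessors. The distances satisfy $d_1\ge\dots\ge d_m$. If $d_m>0$, apply Lemma 1 to the $a_l/m$ and their Gram–Schmidt basis. This gives $d_m^2\le CmR$. Take $F=\operatorname{span}(a_1,\dots,a_{m-1})$ and use homogeneity.

(b) Let $q_l$ be an orthonormal eigenbasis of $\Sigma$. Apply Lemma 1 with $v_l=0$ and $z_l=\theta\Sigma^{1/2}q_l$, where $\theta^2=\min\{1,(k\log k\operatorname{tr}\Sigma)^{-1}\}$.

(c) By (2.2) and the Hahn–Banach theorem, $\langle q,v\rangle$ is a sum of two linear forms, bounded by $C_1\sqrt R|v|_1$ and $C_1\sqrt R\|v\|_\pi$. The second equals $\int\psi f_v$, where $\psi=nf_a/f_\pi$ for some $a\in V$ with $\|a\|_\pi\le C_1\sqrt R$. Thus $\int\psi^2f_\pi\le C_1^2nR$.

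Let $\Psi$ be the convex set of bounded functions satisfying the first inequality of (c) with constant $C_1$. Suppose that $\max_i\int\psi^2f_i\ge3C_1^2nR$ throughout $\Psi$. Each of these integrals is convex in $\psi$, so separation in $\mathbb R^k$ gives $G\in\Delta$ with $\int\psi^2f_G\ge3C_1^2nR$ throughout $\Psi$. The choice $\pi=(u+G)/2$ contradicts this. ∎

**(i)** Take $\pi=\pi^*$, and let $\tilde G$ be the projection of $Y$ on $\Delta$ in the norm $\|\cdot\|_\pi$. Then $\|\tilde G-G\|_\pi\le\|Y-G\|_\pi$, so (1.5) and (2.2) give $R_n(\tilde G)\le CkR$.

Up to a term free of $G$, we have $S_n(G)=G^TJG-2G^TT$, with $J_{ij}=\int f_if_jw$ and $T_i=\int f_iw\hat f_n$. Take $w=\min(1/f_\pi,Me^{-x^2})$. Let $h\to0$ and then $M\to\infty$. Since $f_iw\in L^1$,

$$J_{ij}\to\int\frac{f_if_j}{f_\pi},\qquad T_i\to\frac1n\sum_t\frac{f_i(X_t)}{f_\pi(X_t)}\quad\text{in }P_u\text{-probability}.$$

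The limiting criterion is strictly convex and is minimized by $\tilde G$. Estimators in $\Delta$ are bounded and $f_G\le kf_u$, so $\hat G_n\to\tilde G$ in mean square, uniformly in $G$. As $R>0$ by (2.2), this proves (i).

**(ii)** Put $m=k-1$ and divide $[0,1]$ into equal intervals $I_1,\dots,I_m$. Let $\sigma_i$ equal $1$ on the left half of $I_i$, $-1$ on its right half, and $0$ elsewhere. Take

$$f_k=1_{[0,1]},\qquad f_i=f_k+\sigma_i/2\quad(i\le m),\qquad n=\lfloor\kappa m^3\rfloor,$$

where $\kappa$ is a small absolute constant. The statistics $(2m/n)\sum_t\sigma_i(X_t)$ are unbiased for $g_i$, with variances at most $4m/n$. One minus their sum is unbiased for $g_k$, with variance at most $4m^2/n$. Hence $R\le C/k$.

Fix any $w,K,h$. The $\sigma_i$ have disjoint supports, so up to a term free of $G$,

$$S_n(G)=\frac14\sum_{i\le m}(g_i-y_i)^2\int_{I_i}w,\qquad y_i=\frac{2\int w\sigma_i(\hat f_n-f_k)}{\int_{I_i}w}.$$

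By Fubini's theorem,

$$y_i=\sum_t\varphi_i(X_t)-c_i,\qquad\int|\varphi_i|\le2/n,\tag{2.3}$$

with nonrandom $\varphi_i$ and $c_i$. Put $T=\sum_iy_i^+$. The minimizer satisfies $\hat g_i\le y_i^+$ for $i\le m$, and $\hat g_k=(1-T)^+$.

Suppose that $R_n(\hat G_n)\le\delta$. Let $P_*$ correspond to $g_k=1/2$ and $g_i=1/(2m)$, with density $f_*$. By Markov's inequality, each of the following has probability at least $1-64\delta$:

$$T\le\tfrac18\ \text{ under }f_k,\qquad y_i\ge\tfrac78\ \text{ under }f_i,\qquad\tfrac38\le T\le\tfrac58\ \text{ under }f_*.\tag{2.4}$$

Put $q=10^{-4}$ and $\ell=1/(qm)$. We claim that, for small $\kappa,\delta$ and large $k$,

$$P_*(0<y_i\le\ell)\le q\qquad(i\le m).\tag{2.5}$$

Esseen's inequality [6] states that a sum of $n$ iid variables $\xi_t$ falls in a given interval of length $\ell$ with probability at most $C[nE\min\{1,(\xi_1-\xi_2)^2/\ell^2\}]^{-1/2}$. If (2.5) fails, there is therefore a number $a$ with

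$$n\int_0^1\min\{1,(\varphi_i-a)^2/\ell^2\}\,dx\le Cq^{-2}.$$

Let $\mathcal E=\{|\varphi_i-a|>\ell\}$, and let $U$ be the sum of $\varphi_i(X_t)-a$ over the $X_t\notin\mathcal E$. Under both $f_k$ and $f_i$, the sample avoids $\mathcal E$ with probability at least $p_0=\exp(-Cq^{-2})$, and $\operatorname{Var}U\le C\ell^2q^{-2}\to0$ as $k\to\infty$. By the Schwarz inequality, the two means of $U$ differ by at most

$$C\ell q^{-1}\sqrt{n/m}\le Cq^{-2}\sqrt\kappa\le1/4.$$

When the sample avoids $\mathcal E$, $y_i$ equals $U$ plus a fixed constant. So a single interval of length $1/2$ contains $y_i$ with probability at least $p_0/2$ under both laws. This contradicts (2.4) if $64\delta<p_0/2$, and (2.5) follows.

When $T\le1$, at most $qm$ of the $y_i$ exceed $\ell$. Therefore

$$\frac1m\sum_iP_*(y_i>0,\ T\le1)\le2q.\tag{2.6}$$

Now write $f_k=(1-\frac1m)f_*+\frac1mf'$, where $f'=f_k-\frac{m-1}{4m}\sum\sigma_i$ is a density. Draw the $X_t$ from $f_*$ and the $X_t'$ from $f'$, and replace each $X_t$ by $X_t'$ with probability $1/m$, all independently. The new sample has density $f_k$; let $T'$ be its value of $T$. Put

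$$B_i=\sum_t\min\{1,|\varphi_i(X_t)-\varphi_i(X_t')|\}.$$

By (2.3), $EB_i\le5$, and hence $EB_i^2\le30$. On $\{T\le1\}$, the term $y_i^+$ can decrease only if $y_i>0$, and then by at most one. Averaging first over the replacements and then using (2.6), we get

$$E[(T-T')^+;\,T\le1]\le\frac1m\sum_iE[B_i;\ y_i>0,\ T\le1]\le\sqrt{60q}<0.08.$$

By (2.4), the left side is at least $(1-128\delta)/4$. This is impossible for small $\delta$, which proves (ii).

**(iii)** We choose $\pi$, $m$ and a positive definite operator $W$ on $V$ below. Take $F$ from Lemma 2(a). For an orthonormal basis of $F$, take the functions $\psi_l$ from Lemma 2(c). Put

$$\Phi=(nW^{1/2}\Sigma s,\ \psi_1,\dots,\psi_{\dim F}).$$

Let $G$ be the true value. Write $v=\hat G_\Phi-G$, $\xi=Y-G$ and $\zeta_l=n^{-1}\sum_t\psi_l(X_t)-\int\psi_lf_G$. The first-order condition for a minimum of (1.3) implies

$$v^TWv+\frac12\sum_l\Big(\int\psi_lf_v\Big)^2\le v^TW\xi+\frac12\sum_l\zeta_l^2.\tag{2.7}$$

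Lemma 2(c) gives $E\sum\zeta_l^2\le CmR$ and

$$|v|^2\le\operatorname{dist}(v,F)^2+2\sum_l\Big(\int\psi_lf_v\Big)^2+CmR.$$

Thus $E|v|^2\le CmR$ follows once we have

$$\operatorname{dist}(v,F)^2\le C(mR+v^TWv),\qquad E\big(v^TW\xi-\tfrac12v^TWv\big)\le CmR.\tag{2.8}$$

For arbitrary components, take $\pi=\pi^*$, $m=\lceil\sqrt k\rceil$ and $W=(R/m)\Sigma^{-1}$. The first inequality of (2.8) is (2.1) with $z=0$. The second follows from (1.5), since its left side is at most $\frac12E\xi^TW\xi\le kR/m$.

For dominated components we may assume that $\pi$ has positive entries, by averaging it with $u$ and doubling $\beta$. Then $\operatorname{Cov}\xi\preceq\beta\Sigma$ and $|s|\le\beta\sqrt k$. Put $m=\lceil(\beta k\log^2k)^{1/3}\rceil$. We may assume $\beta\le m$, since otherwise $m\ge c\sqrt k$.

If $\operatorname{tr}\Sigma\le1/(k\log k)$, use instead $\Phi=n\Sigma s$. Its risk is at most $\beta\operatorname{tr}\Sigma\le CmR$, by Lemma 2(b). In the remaining case, Lemma 2(b) gives $\tau\le CmR$. Take

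$$W=mR\,(\tau I+m^2\Sigma)^{-1},\qquad\text{so that}\qquad v^TWv=mR\min_{z\in V}\Big(\frac{|z|^2}\tau+\frac{\|v-z\|_\pi^2}{m^2}\Big).$$

A quadratic form of this kind also occurs in [2]. The minimizing $z$ has $|z|^2\le Cv^TWv$, so (2.1) gives the first inequality of (2.8).

For the second, note that $W\Sigma W\preceq(R^2/\tau)I$ and $W\Sigma\preceq(R/m)I$. Each coordinate of $W\xi$ is therefore a sum of independent centered terms bounded by $2\beta\sqrt kR/m$, with total variance at most $\beta R^2/\tau$. Bernstein's inequality gives

$$Ev^TW\xi\le2E|W\xi|_\infty\le CR\Big(\sqrt{\frac{\beta\log k}\tau}+\frac{\beta\sqrt k\log k}m\Big)\le CR\,(m+\sqrt{\beta m}).$$

This proves (iii).

**(iv)** We first construct a Gaussian model with many short columns and many long ones. The fit will give up a true short column in order to follow the noise with the long ones. The use of many such directions is related to an example in [20]. Here the effect must survive every change of inner product.

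*The matrix.* Let $C_0$ be a large absolute integer and $\eta$ a small absolute constant. Put

$$D=\lceil k^{1/3}\rceil,\quad B=\Big\lfloor\frac k{2C_0D}\Big\rfloor,\quad d=BD,\quad N=k-C_0d,\quad\alpha=\frac\eta{\sqrt{D\log k}},\quad t=\sqrt{\frac{\log k}D}.$$

Let $\Gamma_1$ and $\Gamma_2$ be independent standard Gaussian matrices of sizes $d\times N$ and $D\times C_0D$. Define the $d\times k$ matrix

$$A=\alpha\,[\Gamma_1,\ M],\qquad M=B\operatorname{diag}(\Gamma_2,\dots,\Gamma_2)\quad(B\text{ blocks}).$$

For large $k$, the following hold together with positive probability.

(A1) The columns of $\Gamma_1$ and $\Gamma_2$ have lengths at most $2\sqrt d$ and $2\sqrt D$, respectively, and $\Gamma_1\Gamma_1^T\preceq9NI$.

(A2) For every unit vector $x$, at least a quarter of the columns $a$ of $\Gamma_1$ satisfy $\langle a,x\rangle\ge1/4$. The same holds for $\Gamma_2$.

(A3) $|v|\le C|Av|/(\alpha\sqrt k)+Ct|v|_1$ for all $v\in\mathbb R^k$.

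Property (A1) follows from the usual Gaussian tail bounds. In (A2), each half-space has probability above $0.4$. By the Vapnik–Chervonenkis bound, the expected supremum over half-spaces of the empirical deviation is at most $C/\sqrt{C_0}$. See [18] for both facts.

For (A3) we use Gordon's inequality [17, Theorem II.1(i)]. If $\Gamma,g,g'$ are independent and standard Gaussian, $S$ is compact and $\chi$ is continuous, then

$$P\Big(\min_{x\in S}\max_{|y|=1}\{y^T\Gamma x+\chi(y)\}<a\Big)\le2P\Big(\min_{x\in S}\max_{|y|=1}\{|x|g^Ty+x^Tg'+\chi(y)\}\le a\Big).$$

Condition on a $\Gamma_2$ satisfying (A1). Take $\Gamma=\Gamma_1$, $S=\{|x|=20t,\ |x|_1\le1\}$ and $\chi(y)=-|M^Ty|_\infty$. With probability tending to one,

$$|g|\ge0.9\sqrt d,\qquad|g'|_\infty\le2\sqrt{\log k},\qquad|M^Tg|_\infty\le4td.$$

The choice $y=g/|g|$ then makes the second min-max exceed $10t\sqrt d$. By scaling, with probability tending to one,

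$$|x|\le2|\Gamma_1x+Mx'|/\sqrt d+20t(|x|_1+|x'|_1)\qquad\text{for all }x,x'.$$

The same argument for $\Gamma_2$, with $\chi=0$ and $D$ in place of $d$, applies in each block. It gives

$$|x'|\le2|Mx'|/(B\sqrt D)+20t|x'|_1.$$

Since $|Mx'|\le|\Gamma_1x+Mx'|+3\sqrt N|x|$ and $B\sqrt D\ge\sqrt d\ge c\sqrt k$, (A3) follows.

Fix such matrices. For $x\in\mathbb R^d$ with blocks $x^{(l)}\in\mathbb R^D$, put $|x|_*=(\alpha B)^{-1}\sum_l|x^{(l)}|$. By (A2), the convex hull of the columns of $\Gamma_2$ contains the ball of radius $1/4$. With (A1) this gives

$$\{|x|_*\le\tfrac14\}\subset A\Delta,\qquad|x|_*\le\frac{|x|}{\alpha\sqrt B},\qquad|Av|_*\le2\sqrt D\,|v|_1.\tag{2.9}$$

So $A$ maps $V$ onto $\mathbb R^d$, and $AG_*=0$ for some $G_*\in\Delta$ with positive entries. Let $A^+$ be the pseudoinverse of $A|_V$, and let $\mathcal N\ne\{0\}$ be the kernel of $A|_V$. Let $\gamma$ and $\zeta$ be independent standard Gaussian vectors in $\mathbb R^d$ and $\mathcal N$, and put $\xi=A^+\gamma$.

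**LEMMA 3.** *For a suitable absolute $\eta$ and $k\ge k_0$, there is $\Lambda>0$ with the following property. For every inner product on $V$, the corresponding projection $\Pi$ on $\Delta$ satisfies*

$$\frac1N\sum_{j\le N}P\{(\Pi(e_j+\xi+\Lambda\zeta))_j=0\}\ge\frac1{100}.$$

*Proof.* Suppose that this fails for an inner product $(\cdot,\cdot)$ with norm $\|\cdot\|$. Constants $C_A$ may depend on $A$ and $G_*$, but not on $\Lambda$ or the inner product. We define a quantile of the Lagrange multiplier and show that it is at most half of itself.

Put $r(y)=y-\Pi y$, $x_j=e_j-G_*$, and

$$r_j^\pm=r(e_j+\xi\pm\Lambda\zeta),\qquad r_j=\tfrac12(r_j^++r_j^-),\qquad\lambda_j=(x_j,r_j).$$

Then $r_j=\xi-v_j$, where $v_j\in\Delta-e_j$ and so $|v_j|_1\le2$. A convex projection satisfies $\|r(y)-r(y')\|^2\le(y-y',r(y)-r(y'))$. Averaging over the two signs gives

$$\|r_i-r_j\|^2\le(x_i-x_j,\ r_i-r_j).\tag{2.10}$$

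Call $j\le N$ *retained* if $|\gamma|\le2\sqrt d$ and both projections $\Pi(e_j+\xi\pm\Lambda\zeta)$ have positive $j$th coordinate. An independent uniform index $J\le N$ is retained with probability at least $0.97$.

The function $G\mapsto(G-G_*,r(y))$ is maximized over $\Delta$ at $\Pi y$, and hence at each vertex in the support of $\Pi y$. For retained $j$, the two numbers $(x_j,r_j^\pm)$ are therefore maxima of this kind. They are nonnegative and sum to $2\lambda_j$. Since $G_*$ has positive entries, it follows that

$$\max_{G\in\Delta}(G-G_*,r_j)=\lambda_j,\qquad|(v,r_j^\pm)|\le C_A\lambda_j|v|\quad(v\in V).\tag{2.11}$$

Let $\lambda_0$ be the least number with $P(J\text{ retained},\ \lambda_J\le\lambda_0)\ge1/10$. If $J$ is retained and $\lambda_J=0$, then $r_J^\pm=0$, which forces $\Lambda|\zeta|\le1$. So $\lambda_0>0$ for large $\Lambda$. Rescale the inner product so that $\lambda_0=1$, and put

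$$\Omega=\{J\text{ retained},\ \lambda_J\le1\}.$$

A standard normal variable has absolute value below $1/20$ with probability less than $1/20$. Since $P(\Omega)\ge1/10$,

$$\Xi=E[1_\Omega\gamma\gamma^T]\succeq cI,\qquad\Xi_0=E[1_\Omega\zeta\zeta^T]\succeq cI\ \text{ on }\mathcal N.\tag{2.12}$$

*Step 1: the residuals are almost orthogonal to $\mathcal N$.* On $\Omega$ we have $r_J^+=\Lambda\zeta+b$ with $|b|\le C_A$. By (2.11), $\|r_J^+\|^2\le C_A(\Lambda|\zeta|+1)$ there. For $\nu\in\mathcal N$, put $Z=\zeta^T\Xi_0^{-1}\nu$. Then

$$\nu=E[1_\Omega Z\zeta]=\Lambda^{-1}E[1_\Omega Zr_J^+]-\Lambda^{-1}E[1_\Omega Zb].$$

The first term has $\|\cdot\|$-norm at most $C_A\Lambda^{-1/2}|\nu|$. The second has Euclidean norm at most $C_A\Lambda^{-1}|\nu|$. For every retained $j$, (2.11) also gives $\|r_j\|^2=(\xi-v_j,r_j)\le C_A\lambda_j$. Hence

$$|(\nu,r_j)|\le C_A\Lambda^{-1/2}(1+\lambda_j)|\nu|.$$

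By (2.9), each $v\in V$ equals $4|Av|_*(G-G_*)+\nu$ for some $G\in\Delta$ and $\nu\in\mathcal N$ with $|\nu|\le C_A|v|$. Apply this to $v$ and to $-v$. For retained $j$ we obtain

$$|(v,r_j)|\le(1+\lambda_j)\,p(v),\qquad p(v)=4|Av|_*+C_A\Lambda^{-1/2}|v|.\tag{2.13}$$

Using (2.9), fix $\Lambda$ so large that the norm $p$ satisfies

- $p(v)\le9\sqrt D\,|v|_1$ for $v\in V$;
- $p(\xi)\le9\sqrt D/\alpha$ when $|\gamma|\le2\sqrt d$;
- $p(\nu)\le1/100$ for $\nu\in\mathcal N$ with $|\nu|\le2$.

On $\Omega$ we now have

$$\|r_J\|^2=(\xi-v_J,r_J)\le C\sqrt D/\alpha.\tag{2.14}$$

*Step 2: most $x_j$ split into two small parts.* Put $H=E[1_\Omega v_J\gamma^T]$, $Q=E[1_\Omega r_J\gamma^T]$ and $b_j=\Xi^{-1}Ae_j$. Then $H+Q=A^+\Xi$, so

$$x_j=\nu_j+Hb_j+Qb_j,$$

where $\nu_j$ is the Euclidean projection of $x_j$ on $\mathcal N$. By (A1) and (2.12), $N^{-1}\sum_{j\le N}b_jb_j^T\preceq C\alpha^2I$. Bessel's inequality and (2.14) give

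$$\frac1N\sum_{j\le N}\|Qb_j\|^2\le C\alpha^2E[1_\Omega\|r_J\|^2]\le C\alpha\sqrt D\le C\eta.$$

For the nonzero rows $H_i$ of $H$, the variables $Z_i=H_i\gamma/|H_i|$ are standard normal. Thus

$$\sum_i|H_i|=E\Big[1_\Omega\sum_i(v_J)_iZ_i\Big]\le2E\max_i|Z_i|\le C\sqrt{\log k}.$$

This is the usual estimate of the $K$-convexity constant of $\ell_1^k$; see [14] for that notion. It follows that

$$\frac1N\sum_{j\le N}p(Hb_j)\le C\sqrt D\,\alpha\sum_i|H_i|\le C\eta.$$

These constants do not depend on $\eta$. For small $\eta$, all but at most $N/100$ indices are therefore *regular*, in the sense that

$$x_j=x_j'+x_j'',\qquad p(x_j')\le\tfrac1{50},\qquad\|x_j''\|\le\tfrac1{10}.\tag{2.15}$$

*Step 3: the contradiction.* Fix $\gamma$ and $\zeta$. Let $\mathcal J$ be the set of regular retained indices with $\lambda_j>1/2$, and suppose it has more than $3N/4$ members. By (A2) and separation, there are probability weights $\omega_j$ on $\mathcal J$ with $\sum\omega_jAe_j=0$.

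Denote $\omega$-averages by bars. Then $\bar x\in\mathcal N$ and $p(\bar x)\le1/100$. Since $1+\lambda_j\le3\lambda_j$ on $\mathcal J$, (2.13) gives

$$S:=\sum\omega_j(x_j,r_j-\bar r)=\bar\lambda-(\bar x,\bar r)\ge0.97\,\bar\lambda>0.48.$$

Averaging (2.10) over pairs gives $\sum\omega_j\|r_j-\bar r\|^2\le S$. By (2.13) and (2.15),

$$S\le\tfrac6{50}\bar\lambda+\tfrac1{10}\sqrt S\le\tfrac18S+\tfrac1{10}\sqrt S.$$

This forces $S<0.02$, which is impossible. So $\mathcal J$ never has more than $3N/4$ members, and

$$P(J\text{ retained},\ \lambda_J\le\tfrac12)\ge0.97-0.01-0.75>\tfrac1{10}.$$

This contradicts $\lambda_0=1$. ∎

*The components.* Let $\Sigma_0$ be the covariance of $\xi+\Lambda\zeta$; it is nonsingular on $V$. On the sample space $\{1,\dots,k\}$, define

$$f_i=u+(nk)^{-1/2}\Sigma_0^{-1/2}(e_i-u).\tag{2.16}$$

For large $n$ these are linearly independent probability vectors with entries between $1/(2k)$ and $3/(2k)$. Their average is $u$, so they are $3/2$-dominated.

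Let $\hat p$ be the vector of sample frequencies, and put $Y=u+\sqrt{nk}\,\Sigma_0^{1/2}(\hat p-u)$. As $n\to\infty$ with $k$ fixed, $Y-G$ converges in law to $\xi+\Lambda\zeta$ along every sequence of true values $G$.

Every criterion (1.3) is now $\|Y-G\|^2$ for some inner product on $V$. The set $\{y:(\Pi y)_j=0\}$ is a disjoint union of at most $2^k$ convex sets, each the relative interior of a face plus its normal cone. Weak convergence to a nonsingular normal law is uniform over convex sets [16]. Hence Lemma 3 gives the probability bound in (iv) for $n\ge n_0(k)$, simultaneously for all $\Phi$.

*The minimax risk.* Every $G$ is within $t$ of an average of $\lceil t^{-2}\rceil$ vertices, as one sees by sampling vertices from $G$ (Maurey's argument). So $\Delta$ is covered by at most $e^{2D}$ compact convex subsets of diameter at most $2t$.

We have $t\alpha\sqrt k\ge c\eta\sqrt D$. By (A3), if two of these sets are at distance at least $C_2t$, with $C_2$ a large absolute constant, their images under $A$ are at distance at least $7\sqrt D$. For each such pair choose a unit vector $x$ that separates the images by this margin. There are at most $e^{4D}$ chosen vectors. Let $\tilde G$ minimize $\max_x|\langle x,A(Y-G')\rangle|$ over $G'\in\Delta$.

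At the true $G$, the vector $A(Y-G)$ converges in law to $\gamma$. For large $n$, uniformly in $G$, the criterion at $G$ therefore exceeds $3\sqrt D$ with probability at most $3e^{-D/2}$. Outside this event, $|\langle x,A(\tilde G-G)\rangle|\le6\sqrt D$ for all chosen $x$, and so $|\tilde G-G|\le(C_2+4)t$. Hence $R\le Ct^2\le Ck^{-1/3}\log k$, and the theorem is proved. ∎

## 3. Some special cases and remarks.

The simulations in [8] use normal components of unit variance. After a translation, let the extreme means be $\pm a$. Every component is then at most $e^{a^2/2}$ times the sum of the two extreme ones. So part (iii) applies with $\beta=2e^{a^2/2}$, however many means lie between them.

For fixed components, (1.4) shows that $R_n^*=O(1/n)$. Part (i) then gives root mean square error $O(n^{-1/2})$ for suitable $w$ and $h$ depending on $n$. The limitation of the class (1.2) thus lies in its dependence on $k$, and not in the exponent of $n$ stated in [8].

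The two examples differ in kind. In (ii), the Euclidean projection of an unbiased estimate has risk $O(1/k)$, so a change of distance removes the failure. In (iv), no Hilbert distance does so, although a minimum distance estimator in a maximum norm has small risk.

The lower bounds do not cover tuning chosen from the sample. Part (ii) is not proved for continuous components. Part (iv) uses the finiteness of the sample space, and its components depend on $n$. Without domination, the exponent for Hilbert distances is shown only to lie between $1/3$ and $1/2$.
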